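# Greedy Tree-Structured Quantization of a Gaussian Vector Is Transform Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—The greedy growing algorithm designs a tree-structured vector quantizer by successive optimal splits, each along a hyperplane of unrestricted orientation. We ask whether this freedom is ever used on a Gaussian source, and show that it is not. In every dimension, for every covariance, and at every depth, the cells are boxes aligned with a Karhunen–Loève basis. The distortion-rate curve of the algorithm is exactly that of a transform code with scalar greedy quantizers and optimal bit allocation. Its high-rate loss relative to Shannon's bound is therefore at least 1.53 dB in every dimension. The cells are also boxes for a broad class of sources with independent components. Among log-concave generalized Gaussian sources, the normal law is the boundary case. The proofs rest on an analog of the entropy power inequality: within this class, one-bit quantization error is superadditive over independent sums, with equality only for normal summands.

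*Index Terms*—Greedy growing, vector quantization, transform coding, Gaussian sources, gamma distributions, Khintchine inequalities.

## I. INTRODUCTION

A tree-structured vector quantizer (TSVQ) encodes a vector by a sequence of hyperplane tests. The greedy growing algorithm of Riskin and Gray [1] and Balakrishnan [2] chooses the tests one at a time. At each step it makes the split that buys the most distortion per unit of expected depth.

Nobel and Olshen [3] proved termination and structural consistency of this algorithm for densities with bounded support. They also computed its entire output for one source, the scalar exponential. The standard Gaussian vector appears in their paper as an example of nonuniqueness: ties force one to study an ensemble of trees. Here we determine what the trees in that ensemble are.

### A. Greedy Growing and Transform Coding

A transform code rotates its input and quantizes the coordinates separately. A TSVQ may choose a new direction at every node, and one might expect it to recover some of the advantage of vector over scalar quantization.

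For a Gaussian source the first split is orthogonal to a leading eigenvector. Later splits act on truncated Gaussians, whose coordinates are skewed. To rule out an oblique split, one must show that no mixture of these coordinates is better suited to one-bit quantization than the best single coordinate.

The comparison is close. Far in the tails, a truncated normal variable is nearly exponential. One bit removes the fraction $0.6476$ of the variance of an exponential variable; this is the constant in the example of [3]. The fraction is about $0.6435$ for the sum of two such variables, and it is $2/\pi\approx0.6366$ for a normal variable. Some oblique splits thus come within one percent of being optimal.

### B. Relation to Previous Work

Flury [4] identified the best first split of an elliptical distribution. Bhadane and Wagner [5] studied optimal one-bit quantizers through the variance removed from one-dimensional projections. For deep trees, Neuhoff and Lee [6] modeled the cells as cubes and repeatedly halved cubes, and found agreement with experiments on Gaussian sources; see also [7]. We know of no earlier proof that the cells are boxes.

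For symmetric log-concave summands, our inequality is a sharp Khintchine inequality for the first moment. Such inequalities were proved by Latała and Oleszkiewicz [8] for uniform variables, and by Eskenazis, Nayar, and Tkocz [9] for generalized Gaussians with exponent at least two. They apply at the root of the tree. At other nodes the summands have different, asymmetric laws, and the best threshold must also be found.

Two ideas in the proof are borrowed. Lemma 4 uses the method of intersecting densities, as in [9]. Lemma 6 differentiates with respect to the parameters of a gamma sum and then appeals to unimodality. This approach is due to Bock *et al.* [10] and Székely and Bakirov [11], who studied tail probabilities.

### C. Summary of Results

Section II defines the gain of a split and the class of marginals under study. Section III states the results. Theorem 1 describes the trees, Theorem 2 gives their exact performance on Gaussian sources, and Theorem 3 is the underlying inequality. Section IV shows that log-concavity of the marginals is not enough.

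Section V reduces the inequality to gamma variables and proves it for them. The theorems are deduced in Section VI. Two lemmas are proved in the Appendices.

## II. PRELIMINARIES

### A. The Algorithm

Distortion is squared error throughout. For a random vector $X$ with a density and finite second moment, define its *gain*

$$g(X)=E\|X-EX\|^2-\min_{a,b}E\min\{\|X-a\|^2,\|X-b\|^2\}.$$

A minimizing pair determines a *best split*, along the hyperplane that bisects the pair. Dividing space into two parts, with probabilities $p,q$ and centroids $a,b$, reduces distortion by $pq\|a-b\|^2$. Projection onto $a-b$ therefore gives

$$g(X)=\max_{\|u\|=1}g(u\cdot X),\tag{1}$$

and the unit normal of every best split attains this maximum.

The gain of a cell is the gain of the conditional law on that cell. It equals the ratio $\Delta D^*/\Delta R$ of [3]. Starting from a single root $T_0$, the algorithm forms $T_{r+1}$ by making a best split of a terminal cell of $T_r$ that has largest gain. Ties may be broken in any way. As in [3], splits are exactly optimal. We write $R(T)$ for expected depth and $D(T)$ for distortion, with centroids as codewords.

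### B. Properties of the Scalar Gain

Write $X\preceq Y$ if $E\varphi(X)\le E\varphi(Y)$ for every convex $\varphi$. This order is preserved by scaling and by independent sums.

*Lemma 1:* For real variables with densities and finite variances:

a) The gain is

$$g(X)=\max_t\{(E|X-t|)^2-(EX-t)^2\}.\tag{2}$$

The maximizers are the best thresholds, and each satisfies

$$E[X-t\mid X>t]=E[t-X\mid X<t].\tag{3}$$

b) $g(bX+c)=b^2g(X)$, and $|\sqrt{g(X)}-\sqrt{g(Y)}|\le(E|X-Y|^2)^{1/2}$.

c) If $X\preceq Y$ then $g(X)\le g(Y)$. Adding an independent variable cannot decrease the gain. Adding a nondegenerate independent normal variable strictly increases it.

d) If the density is log-concave, the function maximized in (2) is log-concave and the best threshold is unique.

*Proof:* Let $p=P(X>t)$, $q=1-p$, $U=E(X-t)_+$, and $L=E(t-X)_+$. The expression in (2) equals $4UL$. Splitting at $t$ reduces distortion by $pq(U/p+L/q)^2\ge4UL$. Equality is equivalent to (3), which is Lloyd's necessary condition. This proves a).

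The number $\sqrt{g(X)}$ is the supremum of $EXZ$ over two-valued $Z$ with mean zero and variance one, which gives b). Part c) follows from (2) and Jensen's inequality. In d), both $U$ and $L$ are log-concave, and uniqueness is a special case of [12]. □

Let $p_0\approx0.2032$ be the root in $(0,1/2)$ of $\log(1/p)=2(1-p)$.

*Lemma 2:* Let $X$ have a log-concave density $f$.

a) Each side of its best split has probability at least $p_0$. Equality holds for one side exactly when $X$ is an affine image of an exponential variable.

b) Conditioning $X$ on an interval cannot increase its gain.

*Proof a):* Let $\rho$ be the common value in (3), and put $\lambda=f(t)/p$. The survival function is log-concave, so

$$P(X>t+y)\le\min\{1,pe^{-\lambda y}\},\qquad y\in\mathbb R.$$

Integration on the two sides of $t$ gives $p\rho\le p/\lambda$ and $q\rho\ge(\log(1/p)-q)/\lambda$. Hence $\log(1/p)\le2q$, so $p\ge p_0$. Equality holds exactly when the displayed bound is an identity. Reflection handles the other side.

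*Proof b):* Let $F$ be the distribution function. The function $h=f\circ F^{-1}$ is concave and nonnegative. After conditioning on the quantile range $(u_0,u_1)$, it is replaced by

$$\frac{h(u_0+(u_1-u_0)u)}{u_1-u_0}\ge h(u).$$

The increments of the quantile function therefore do not increase. For each $p$, neither does the distance between the two centroids. □

### C. Marginals and Scalar Trees

*Definition:* A law belongs to $\mathcal L$ if it has density $e^{-V}$ on an open interval, where $V$ is convex and twice continuously differentiable, and one of the following holds after an affine change of variable:

- L1) $V''>0$ and $(V'')^{-1/2}$ is concave.
- L2) $V$ is even and $V''$ is nondecreasing in $|x|$.
- L3) Both $V$ and $V''$ are nondecreasing.

The class contains the normal, uniform, and Rayleigh laws, the gamma and beta laws with shape parameters at least one, and their restrictions to intervals. It also contains the densities proportional to $e^{-|x|^\beta}$ for $\beta\ge2$.

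Both halves of the best split of a law in $\mathcal L$ belong to $\mathcal L$. Conditions L1) and L3) pass to subintervals. A law satisfying L2) is split at zero, by Lemma 1 d), and its halves satisfy L3).

Repeated best splitting of such a law produces an infinite binary tree of intervals. By Lemma 2 b), gains do not increase along its branches. For $\eta>0$, let $Q(\eta)$ be the subtree in which exactly the intervals of gain greater than $\eta$ are split.

For a normal law, $Q(\eta)$ is finite. Indeed, intervals at depth $j$ have probability at most $(1-p_0)^j$. An interval of small normal probability is either short or contained in a remote tail, and the conditional variance of a normal tail tends to zero. By Lemma 2 b), gains tend to zero uniformly with depth.

*Definition:* Let $d:[0,\infty)\to(0,1]$ be the piecewise linear function through the rate-distortion pairs of the scalar greedy trees for $N(0,1)$.

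The function $d$ is convex, since its slopes are the negatives of the successive gains. For example, $d(0)=1$ and $d(1)=1-2/\pi$.

## III. THE OUTPUT OF GREEDY GROWING

### A. Structure

*Theorem 1:* Let $X_1,\dots,X_k$ be independent, with laws in $\mathcal L$ and scalar trees $Q_i(\eta)$. Every run of the algorithm on $(X_1,\dots,X_k)$ has the following properties.

a) Each cell is a product $I_1\times\cdots\times I_k$ of intervals from the scalar trees. Its gain is the largest gain of its factors.

b) If all $Q_i(\eta)$ are finite, there is a first tree $T(\eta)$ with no terminal gain greater than $\eta$. Its terminal cells are all the products of terminal intervals of $Q_1(\eta),\dots,Q_k(\eta)$, and

$$R(T(\eta))=\sum_iR(Q_i(\eta)),\qquad D(T(\eta))=\sum_iD(Q_i(\eta)).$$

If several components are normal with a common variance, each cell is described up to a rotation of those components about their mean. The rotation may depend on the cell.

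A nondegenerate Gaussian vector has independent components in an eigenbasis of its covariance. When the eigenvalues are distinct, $T(\eta)$ is therefore the Karhunen–Loève transform followed by scalar greedy quantizers. Ties affect only the order of the tests.

### B. Performance on Gaussian Sources

*Theorem 2:* Let the source be Gaussian, with covariance eigenvalues $\sigma_1^2,\dots,\sigma_k^2>0$. For every run and every $r\ge0$,

$$D(T_r)=\min\Big\{\sum_i\sigma_i^2d(R_i):\ R_i\ge0,\ \sum_iR_i=R(T_r)\Big\}.\tag{4}$$

In particular, for identity covariance, $D(T_r)/k=d(R(T_r)/k)$.

Thus blocking independent Gaussian samples gives no improvement on the scalar curve at any rate. At one bit per sample the distortion per sample is $1-2/\pi$ for every block length, whereas Shannon's bound is $1/4$.

*Corollary 1:* If $D_{\rm Sh}$ is Shannon's distortion-rate function for the Gaussian source, then

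$$\liminf_{r\to\infty}\frac{D(T_r)}{D_{\rm Sh}(R(T_r))}\ge\frac{\pi e}{6}.$$

### C. A One-Bit Inequality

*Theorem 3:* If $X_1,\dots,X_n$ are independent with laws in $\mathcal L$, and $n\ge2$, then

$$g(X_1+\cdots+X_n)\le g(X_1)+\cdots+g(X_n).\tag{5}$$

Equality holds if and only if every summand is normal.

Since variances add, (5) says that the least two-level quantization error of the sum is at least the sum of the individual errors. This has the same form and the same equality case as the entropy power inequality.

## IV. A COUNTEREXAMPLE

The class $\mathcal L$ cannot be replaced by all log-concave laws. For independent variables with density $e^{-|x|}/2$,

$$g(X_1)=1,\qquad g\big((X_1+X_2)/\sqrt2\big)=9/8.$$

The first split of this planar source is therefore oblique.

More generally, let the components be independent with density proportional to $e^{-|x|^\beta}$, where $1\le\beta<2$. Then $g(X_1)=(E|X_1|)^2$. Choose a centered normal $Y$ with $E|Y|=E|X_1|$.

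On $x>0$, the two densities have the same mass and first moment, and $\log(f_{X_1}/f_Y)$ is strictly convex in $x^2$. Their difference thus has successive signs $+,-,+$. It follows that $EX_1^2>EY^2=(\pi/2)g(X_1)$. By the central limit theorem,

$$\liminf_{k\to\infty}g\Big(k^{-1/2}\sum_{i\le k}X_i\Big)\ge\frac2\pi EX_1^2>g(X_1).$$

So the first split is oblique in all sufficiently large dimensions. Among exponents $\beta\ge1$, the conclusion of Theorem 1 holds in every dimension exactly when $\beta\ge2$.

## V. TECHNICAL PRELIMINARIES

### A. The Gain of a Gamma Variable

Let $G_\alpha$ have density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ on $x>0$. Write

$$g_\alpha=g(G_\alpha)=\frac2\pi\alpha+c(\alpha),\qquad a=0.0066.$$

By Lemma 1, $g_\alpha$ is continuous and nondecreasing in $\alpha$. The next lemma is proved in Appendix II.

*Lemma 3:* For $1\le\alpha\le\alpha'$:

a) The best threshold of $G_\alpha$ lies in $(\alpha+0.57,\alpha+0.6)$.

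b) $0.0103<c(\alpha)<0.02$.

c) $c(\alpha')-c(\alpha)\le a\log(g_{\alpha'}/g_\alpha)$.

### B. Comparison with Gamma Variables

Call a variable *of gamma type* if it is normal or is a nonconstant affine image of $G_\alpha$ with $\alpha\ge1$.

*Lemma 4:* For every $X$ with law in $\mathcal L$, there is a variable $Y$ of gamma type with $X\preceq Y$ and $g(X)=g(Y)$.

*Proof:* Let $t$ be the best threshold, let $p=P(X>t)$ and $q=1-p$, and let $\rho$ be the common value in (3). Under L1), reflect so that $p\le1/2$. Under L2), $p=1/2$. Under L3), monotonicity of the density gives $p^2\le2f_X(t)p\rho$ and $q^2\ge2f_X(t)q\rho$, so again $p\le1/2$.

If $p=p_0$, take $Y=X$. Otherwise, note that the probability above the best threshold of $G_\alpha$ is continuous in $\alpha$, by uniqueness of that threshold. It equals $p_0$ at $\alpha=1$, and tends to $1/2$ by Lemma 3 a). We can therefore choose $Y$ with the same $t,p,\rho$ as $X$. It is an increasing affine image of some $G_\alpha$ with $\alpha>1$ if $p<1/2$, and is normal if $p=1/2$. Both gains equal $4pq\rho^2$.

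Put $\Delta=f_X-f_Y$. On each side of $t$, both $\Delta(x)$ and $x\Delta(x)$ integrate to zero. So, on each side, either $\Delta$ vanishes almost everywhere or it has sign changes in both directions.

Let $J$ be the interval where both densities are positive, and let $L=\log(f_X/f_Y)$ there. If $x_0$ is the left endpoint of the support of $Y$, then

$$L''(x)=\frac{\alpha-1}{(x-x_0)^2}-V''(x).$$

For normal $Y$ the first term is a positive constant. In all cases $\{L''>0\}$ is an interval, possibly empty. Under L1) it is the set where a concave function exceeds an affine one. Under L2) and L3) this follows from monotonicity. By the mean value theorem, there are consequently no points $x_1<\cdots<x_5$ in $J$ with

$$L(x_1)\ge L(x_2)<L(x_3)>L(x_4)\le L(x_5).\tag{6}$$

We claim that $\Delta$ cannot have successive signs $+,-,+$ on either side of $t$. If it did on the left, we could append two points on the right with signs $\le0,\ge0$. If it did on the right, we could prepend two points on the left with signs $\ge0,\le0$. The five points can be taken in $J$, except possibly the first, which may be a point at or left of $x_0$ where $f_X>0$. In that event $L(x)\to+\infty$ as $x\downarrow x_0$, so the first point can be moved into $J$. This gives (6), a contradiction.

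Now let $\varphi$ be convex. On either side of $t$, the claim provides an interval on which $\Delta\ge0$ and outside which $\Delta\le0$. Unless $\Delta$ vanishes, it is negative somewhere on both sides of this interval. Subtract from $\varphi$ its secant through the endpoints. This leaves the integral against $\Delta$ unchanged and makes the integrand nonpositive. Adding the two sides gives $X\preceq Y$. □

### C. An Extremal Problem

Let $W=U\mathcal E$, where $U$ has density $2u$ on $(0,1)$ and $\mathcal E$ is an independent unit exponential variable. Its moment generating function is

$$\Psi(z)=\int_0^1\frac{2u\,du}{1-uz}=\frac{2(-\log(1-z)-z)}{z^2}.$$

For a finite measure $\nu$ on $[-1,1]$, let $S_\nu$ be the centered infinitely divisible variable with

$$\log Ee^{zS_\nu}=\frac{z^2}{2}\int\Psi(\theta z)\,\nu(d\theta),\qquad|\operatorname{Re}z|<1.$$

If $\nu=v\delta_\theta$ with $\theta\ne0$, this is $\theta(G_\alpha-\alpha)$ with $\alpha=v/\theta^2$. For $\theta=0$ it is $N(0,v)$. Addition of measures corresponds to addition of independent variables.

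The following lemma is proved in Appendix I.

*Lemma 5:* Let $f$ be a bounded continuous density, let $|\lambda|<1$, and suppose that $e^{\lambda x}f(x)$ is unimodal. For every $t$, the function

$$\theta\longmapsto Ef(t-\theta W)/\Psi(\lambda\theta)$$

is quasiconcave on $[-1,1]$.

Call $\kappa(\theta)=\kappa_0+\kappa_1|\theta|+\kappa_2\theta^2$ *regular* if its coefficients are nonnegative and

$$\kappa(1)\le0.025,\qquad0<\kappa'(1)\le0.04,\qquad\kappa_2\ge7\kappa'(1)^2.$$

*Lemma 6:* Let $B\ge0.64$, let $\kappa$ be regular, and put $v(\theta)=\frac\pi2(B-\kappa(\theta))$. If $\int v^{-1}d\nu=1$, then

$$g(S_\nu)\le\max_{|\theta|\le1}g\big(S_{v(\theta)\delta_\theta}\big).$$

*Proof:* Fix $\epsilon>0$ and an independent standard normal $Z$. Choose $\nu$ to maximize $g(S_\nu+\epsilon Z)$ under the constraint. A maximizer exists: the constraint set is weakly compact, the laws depend continuously on $\nu$ and have bounded fourth moments, and Lemma 1 b) applies. We show that $\nu$ is a point mass. The result then follows by letting $\epsilon\to0$.

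Let $f$ and $t$ be the density and a best threshold of $S=S_\nu+\epsilon Z$. By (2), $\nu$ also maximizes $E|S-t|$ with $t$ fixed. We have

$$E|S-t|=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}Ee^{i\xi(S-t)}}{\xi^2}\,d\xi.$$

The Gaussian factor permits differentiation under the integral. By Fourier inversion, the derivative in the direction $\nu'-\nu$ is $\int H\,d(\nu'-\nu)$, where

$$H(\theta)=Ef(t-\theta W)>0.$$

Taking $\nu'=v(\theta)\delta_\theta$ gives $v(\theta)H(\theta)\le C:=\int H\,d\nu$. Integration against $\nu/v$ shows that equality holds on the support of $\nu$.

Suppose the support contains $\theta_-<\theta_+$, and choose a nonzero $\theta_0$ between them. Put $\chi=-\log v$. Since $B-\kappa\ge0.96B$,

$$|\chi'|\le\frac{\kappa'(1)}{0.96B}<\frac1{14},\qquad\chi''\ge\frac{14\kappa'(1)^2}{B}$$

away from zero. Any jump of $\chi'$ at zero is upward.

For $|x|\le1/7$, the integral formula and log-convexity of $\Psi$ give

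$$(\log\Psi)'(x)\ge\tfrac23(\tfrac78)^2>\tfrac12,\qquad(\log\Psi)''(x)\le(\tfrac76)^3\cdot\tfrac87<2.$$

Hence there is a $\lambda$ with $|\lambda|\le2|\chi'(\theta_0)|$ for which $\chi(\theta)-\log\Psi(\lambda\theta)$ is stationary at $\theta_0$. This function is strictly convex, because $2\lambda^2\le13.6\,\kappa'(1)^2/B$. Its unique minimum is therefore at $\theta_0$, and

$$\frac{H(\theta_0)}{\Psi(\lambda\theta_0)}\le\frac{Ce^{\chi(\theta_0)}}{\Psi(\lambda\theta_0)}<\frac{Ce^{\chi(\theta_\pm)}}{\Psi(\lambda\theta_\pm)}=\frac{H(\theta_\pm)}{\Psi(\lambda\theta_\pm)}.\tag{7}$$

The law with density proportional to $e^{\lambda x}f(x)$ is infinitely divisible, with Lévy density

$$\frac1{|x|}\int_{\theta x>0}\theta^{-2}e^{\lambda x-x/\theta}\,\nu(d\theta).$$

The integral is nonincreasing in $|x|$ on each half-line, so this law is self-decomposable. Yamazato [13] proved that every self-decomposable law on $\mathbb R$ is unimodal. Thus (7) contradicts Lemma 5. □

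### D. Sums of Gamma Variables

*Proposition 1:* Let $Y_1,\dots,Y_n$, $n\ge2$, be independent and of gamma type, and suppose that they are not all normal. Then $g(\sum Y_i)<\sum g(Y_i)$.

*Proof:* Center the variables and write $Y_i=S_{v_i\delta_{\theta_i}}$. After relabeling, scaling, and reflection, assume $\theta_1=1\ge|\theta_i|$. Let $\alpha_i$ be the shapes and put $c_i=c(\alpha_i)$. For normal summands, set $c_i=0.015$. Then

$$g(Y_i)=\tfrac2\pi v_i+\theta_i^2c_i.$$

Put $B=\sum g(Y_i)$ and $w_i=g(Y_i)/B$. Note that $B>g_{\alpha_1}>0.64$.

*Step 1 [Reduction]:* It suffices to find a regular $\kappa$ such that

$$\theta^2c(\alpha)\le\kappa(\theta)\quad\text{whenever }0<|\theta|\le1,\ \alpha\ge\alpha_1,\ \theta^2g_\alpha=B,\tag{8}$$

and

$$\sum_i\frac{w_i\kappa(\theta_i)-\theta_i^2c_i}{B-\kappa(\theta_i)}<0.\tag{9}$$

To see this, define $v$ as in Lemma 6. For each $\theta\ne0$, continuity supplies an $\alpha$ as in (8), and (8) gives $v(\theta)\le\theta^2\alpha$. Hence $g(S_{v(\theta)\delta_\theta})\le B$. The same bound holds at $\theta=0$.

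The left side of (9) equals $\sum v_i/v(\theta_i)-1$. We may therefore add a positive mass at zero to $\sum v_i\delta_{\theta_i}$ so as to meet the constraint of Lemma 6. This strictly increases the gain, and the increased gain is at most $B$.

*Step 2 [$w_1\le1/2$]:* Take $\kappa(\theta)=0.02\theta^2$. It is regular, and (8) follows from Lemma 3 b). The sum in (9) is strictly less than

$$0.01\sum_i(2w_i-1)\frac{\theta_i^2}{B-\kappa(\theta_i)}.$$

At most one term is positive, say the $j$th. The first term offsets it, since $2w_j-1\le1-2w_1$ and $|\theta_j|\le\theta_1$.

*Step 3 [$w_1>1/2$]:* Put $w=1-w_1$ and $c_*=c_1+a\log(1/w_1)$. Take

$$\kappa(\theta)=\tfrac a2+a|\theta|+(c_*-\tfrac{3a}2)\theta^2.$$

Here $\kappa(1)=c_*<0.025$, $\kappa'(1)=2(c_*-a)<0.04$, and $0.0004\le\kappa_2\le0.015$. The concave function $x-7(a+2x)^2$ is positive at both ends of this range. Thus $\kappa$ is regular.

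For $0<x\le1$, the quantity $2x^2\log(1/x)$ is at most $1-x^2$ and at most $2x(1-x)$. Averaging these bounds and applying Lemma 3 c) proves (8):

$$\theta^2c(\alpha)\le\theta^2\big(c_*+2a\log(1/|\theta|)\big)\le\kappa(\theta).$$

Since $w_1\log(1/w_1)\le w-w^2/2$, the first numerator in (9) is at most

$$-w(c_1-a+aw/2).$$

For $i\ge2$, we have $\kappa(\theta_i)\le c_1-a+a|\theta_i|+a\theta_i^2$ and $c_i/w_i\ge3a/(2w)\ge a/w+a$. The $i$th numerator is therefore at most

$$w_i\big(c_1-a+a|\theta_i|-a\theta_i^2/w\big)\le w_i(c_1-a+aw/4).$$

The first denominator is the smallest. Hence the sum in (9) is at most $-aw^2/[4(B-\kappa(1))]$, which is negative. □

## VI. PROOFS OF PRINCIPAL RESULTS

### A. The Inequality

*Proof of Theorem 3:* Choose independent $Y_i$ by Lemma 4. Lemma 1 c) and Proposition 1 give

$$g\Big(\sum X_i\Big)\le g\Big(\sum Y_i\Big)\le\sum g(Y_i)=\sum g(X_i).$$

Normal summands give equality, since their gain is $2/\pi$ times their variance.

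Conversely, equality forces every $Y_i$ to be normal. Put $N=\sum_{i\ge2}Y_i$, taken independent of $X_1$. Then $g(X_1+N)=g(Y_1+N)$. If $t$ is a best threshold of $X_1+N$, formula (2) shows that $E\varphi(X_1)=E\varphi(Y_1)$ for $\varphi(x)=E|x+N-t|$. This function is strictly convex, so the last step in the proof of Lemma 4 forces $f_{X_1}=f_{Y_1}$. The same argument applies to each summand. □

### B. Structure of the Trees

*Proof of Theorem 1:* Suppose inductively that a cell is a product of scalar intervals. Its conditional coordinates $X_i'$ are independent and have laws in $\mathcal L$. For a unit vector $u$,

$$g(u\cdot X')\le\sum_iu_i^2g(X_i')\le\max_ig(X_i').$$

A coordinate direction attains the last value. By (1), the normal of every best split gives equality throughout.

By Theorem 3, either this normal is a coordinate direction of largest gain, or it is supported on normal coordinates of largest gain. In the second case those coordinates are unsplit and have a common variance. Rotating them makes the normal a coordinate direction and preserves the conditional law. In either case, the split replaces one factor by its two scalar children. This proves a).

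The depth of a cell is the sum of the depths of its factors. As long as some terminal gain exceeds $\eta$, the algorithm splits a factor whose gain exceeds $\eta$. If the trees $Q_i(\eta)$ are finite, these splits occur at bounded depth, so $T(\eta)$ is reached.

Each factor of a terminal cell of $T(\eta)$ is then a terminal interval of $Q_i(\eta)$. The tuples of factors partition the product space, so each tuple of terminal intervals occurs exactly once. The probability of a cell is the product of the probabilities of its factors, while its depth and conditional distortion are the corresponding sums. This proves b). □

### C. Gaussian Performance

*Proof of Theorem 2:* Work in an eigenbasis. By Theorem 1 a) and Lemma 2 b), the gains of successive splits do not increase. The polygon through the points $(R(T_r),D(T_r))$ is thus convex, and it starts at $(0,\sum\sigma_i^2)$. For each $\eta>0$, its slope is less than $-\eta$ over an initial interval of length

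$$R(T(\eta))=\sum_iR(Q_i(\eta)).$$

It is therefore obtained by merging the segments of the convex curves $\sigma_i^2d$ in order of slope. This merging solves the allocation problem in (4). □

*Proof of Corollary 1:* The least distortion of a scalar quantizer for $N(0,1)$ with output entropy at most $R$ bits is $(\pi e/6+o(1))2^{-2R}$ [14], [15]. Expected depth is at least output entropy. Since $2^{-2R}$ is convex, interpolation gives

$$d(R)\ge(\pi e/6-o(1))2^{-2R}.$$

Every scalar interval has positive gain, so $R(T_r)\to\infty$. Also, $d$ is convex and strictly decreasing, with slope tending to zero. Hence every optimal allocation $R_i$ in (4) tends to infinity. The arithmetic-geometric mean inequality now yields

$$D(T_r)\ge\Big(\frac{\pi e}6-o(1)\Big)\,k\Big(\prod_i\sigma_i^2\Big)^{1/k}2^{-2R(T_r)/k}.$$

For large $r$, the expression following the first factor is $D_{\rm Sh}(R(T_r))$. □

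## APPENDIX I: SIGN CHANGES

*Proof of Lemma 5:* The argument is a case of the classical variation-diminishing principle. For a constant $C$, put

$$F(y)=f(t-y)-Ce^{\lambda y},\qquad h(r)=EF(r\mathcal E),\qquad M(\theta)=EF(\theta W).$$

By hypothesis, $\{F>0\}$ is an interval. Moreover,

$$\theta^2M(\theta)=2\int_0^\theta rh(r)\,dr.$$

If quasiconcavity fails, then for some $C$ the function $M$ has successive signs $+,-,+$ at three nonzero points. By reflection, assume that the middle point is positive. The last identity then supplies nonzero $r_1<r_2<r_3$, with $r_2>0$, at which $h$ has signs $+,-,+$.

Let $I=\{y>0:F(y)>0\}$, which is nonempty because $h(r_3)>0$. There are $b_1,b_3\ge0$ such that

$$K(y)=b_1e^{-y/r_1}-e^{-y/r_2}+b_3e^{-y/r_3}$$

is nonpositive on $I$ and nonnegative on the rest of $(0,\infty)$. If $r_1>0$, make the convex function $e^{y/r_2}K(y)$ vanish at the endpoints of $I$. If $r_1<0$, then $F$ is positive somewhere on the negative axis, so $I$ begins at zero. In that case take $b_1=0$ and match only the right endpoint. In both cases take $b_3=0$ when $I$ is unbounded.

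We obtain the contradiction

$$0\ge\int_0^\infty KF=b_1r_1h(r_1)-r_2h(r_2)+b_3r_3h(r_3)>0.\qquad\square$$

## APPENDIX II: THE GAMMA GAIN

We reduce Lemma 3 to the positivity of six explicit polynomials on $[0,1]$. Put $s=1/\alpha$. Subscripts $s$ and $\tau$ denote derivatives.

### A. An Exact Formula

Define Binet's function $\mu$ and Ramanujan's function $\vartheta$ by

$$\Gamma(\alpha)=\sqrt{2\pi}\,\alpha^{\alpha-1/2}e^{-\alpha+\mu},\qquad P(G_\alpha\le\alpha)=\frac12+\vartheta\,\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)}.$$

Set

$$\omega(s,x)=(1+sx)^{1/s-1}e^{-x},\qquad A=\int_0^\tau(\tau-x)\,\omega(s,x)\,dx,\qquad n=\vartheta\tau+A.$$

The function $m(\tau)=E|G_\alpha-\alpha-\tau|$ satisfies

$$m(0)^2=\frac{2e^{-2\mu}}{\pi s},\qquad m'(0)=s\vartheta\,m(0),\qquad m''(\tau)=s\,\omega(s,\tau)\,m(0).$$

Thus $m(\tau)=m(0)(1+sn)$. By (2), $c(\alpha)$ is the maximum over $\tau$ of

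$$C(s,\tau)=\frac2\pi\,\frac{e^{-2\mu}(1+sn)^2-1}{s}-\tau^2.$$

With $\zeta=2\mu_s$, differentiation gives

$$C_\tau=\frac4\pi e^{-2\mu}\Big[(1+sn)n_\tau-\frac\pi2\tau e^{2\mu}\Big],\qquad C_s=\frac2\pi e^{-2\mu}\Phi,$$

where

$$\Phi=\frac{e^{2\mu}-1-s\zeta}{s^2}+n^2-\zeta(2n+sn^2)+2(1+sn)n_s.$$

### B. Polynomial Bounds

Binet's formula is

$$\mu=2\int_0^\infty\frac{\arctan(sx)}{e^{2\pi x}-1}\,dx.$$

It shows that $y=2\mu/s$ and $\zeta$ are completely monotone functions of $\sigma=s^2$. Both equal $1/6$ at zero. Let primes denote derivatives in $\sigma$, and let $\gamma$ be Euler's constant. Then

$$y(1)=2-\log2\pi,\qquad\zeta(1)=2\gamma-1,\qquad\zeta'(1)=\pi^2/6-2\gamma-1/2.$$

From $\zeta=y+2\sigma y'$ we obtain $-2y'(1)=0.007691\ldots$ and $2y''(1)=0.002040\ldots$.

We bound the convex functions $y,y^2,\zeta,-y'$ above by their chords and below by their tangents at $\sigma=1$. The quantity $(e^{2\mu}-1-2\mu)/s^2$ lies between $y^2/2+sy^3/6$ and $y^2(1/2+0.029s)$. It therefore lies between $0.01376$ and $0.01412$. Using also $2\mu-s\zeta=-2s^3y'$, we find

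$$\begin{aligned}
e^{2\mu}&\ge1+0.16596s+0.01376s^2-0.00385s^3,\\
e^{2\mu}&\le1+s/6+0.01412s^2-0.00454s^3,\\
\zeta&\le1/6-0.01223s^2,\\
(e^{2\mu}-1-s\zeta)/s^2&\ge0.01376+0.00973s-0.00205s^3.
\end{aligned}\tag{10}$$

Koumandos [16] proved that $\alpha(\vartheta-1/3)$ is a Bernstein function of real $\alpha\ge0$. In particular it is concave, and its limit at infinity is $4/135$. Consequently $\vartheta$ is concave in $s$, with value $1/3$ and slope $4/135$ at zero. At $s=1$, its definition gives

$$\vartheta=\frac e2-1,\qquad\vartheta_s=e\int_1^\infty\frac{e^{-x}}x\,dx-\frac e2(1-\gamma)=0.021723\ldots.$$

Thus $\vartheta$ lies above its chord and below both endpoint tangents, and $0.021723\le\vartheta_s\le4/135$.

Finally,

$$\omega(s,x)=\exp\Big(-\int_0^x\frac{s(1+z)}{1+sz}\,dz\Big)$$

is completely monotone in $s$. So are $A$, $A_\tau$, and $-A_s$. A function with nonpositive third derivative lies above its quadratic Hermite interpolant at the nodes $(0,0,1)$, and below the one at $(0,1,1)$.

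The interpolation data are as follows. At $s=0$, we have $A=\tau^2/2$ and $-A_s=\tau^3/6+\tau^4/24$. At $s=1$, we have $A=\tau-1+e^{-\tau}$ and, with $L=\log(1+x)$,

$$-\omega_s=e^{-x}L,\qquad\omega_{ss}=e^{-x}\Big(L^2+2L-\frac{2x}{1+x}\Big).$$

Termwise integration of these alternating power series gives the following values at $s=1$, each within one unit in the last place.

| $\tau$ | $-A_s$ | $A_{ss}$ | $-A_{s\tau}$ |
|---|---|---|---|
| $0.57$ | $0.020799$ | $0.00908$ | not needed |
| $0.6$ | $0.023797$ | $0.01080$ | $0.103794$ |

Combine the interpolants with the bounds on $\vartheta$. At $\tau=0.57$,

$$\begin{aligned}
n&\ge0.35245-0.02056s+0.00833s^2,\\
n_\tau&\ge0.90333-0.16751s+0.05779s^2,\\
-n_s&\le0.0229-0.01985s+0.0054s^2.
\end{aligned}\tag{11}$$

At $\tau=0.6$,

$$\begin{aligned}
n&\ge0.38-0.02592s+0.01021s^2,\\
n&\le0.38-0.0208s+0.0074s^2,\\
n_\tau&\le0.93742-0.1721s+0.04502s^2,\\
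-n_s&\le0.0284-0.0244s+0.0068s^2.
\end{aligned}\tag{12}$$

The upper bound on $n$ uses the tangent to $\vartheta$ at zero. The upper bound on $n_\tau$ uses the tangent at one.

### C. Six Inequalities

Put $F_b=[(1+sn)^2-e^{2\mu}(1+bs)]/s$. Substitution of (10)–(12) gives the next table. In $\Phi$, substitute for $n$ last; the resulting expression increases with $n$ for $n\ge0.34$. Coefficients are rounded down. Terms beyond the displayed degree are dropped when their sum is nonnegative, and are otherwise absorbed using $s\le1$.

| $\tau$ | Quantity | Lower bound for $10^5$ times the quantity |
|---|---|---|
| $0.57$ | $(1+sn)n_\tau-\frac\pi2\tau e^{2\mu}$ | $797+164s-3247s^2+3540s^3-259s^4$ |
| $0.6$ | $\frac\pi2\tau e^{2\mu}-(1+sn)n_\tau$ | $505-2771s+5284s^2-3126s^3+187s^4$ |
| $0.6$ | $F_{0.5817}$ | $1163-1851s-296s^2+1107s^3-53s^4$ |
| $0.6$ | $-F_{0.595}$ | $96+970s+534s^2-835s^3$ |
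| $0.57$ | $\Phi+0.031-0.022s$ | $569-1706s+1868s^2-743s^3+67s^4$ |
| $0.6$ | $\Phi+0.031-0.022s$ | $569-2018s+2402s^2-987s^3+99s^4$ |

All six polynomials are positive on $[0,1]$. Their minima exceed $450,45,25,95,45,15$, respectively, and occur near $s=0.62,0.40,0.87,0,0.81,0.68$.

### D. Proof of Lemma 3

*Proof a):* The first two rows show that $C_\tau(s,0.57)>0>C_\tau(s,0.6)$. Apply Lemma 1 d).

*Proof b):* The next two rows give

$$0.0103<\tfrac2\pi(0.5817)-0.36<C(s,0.6)<\tfrac2\pi(0.595)-0.36<0.0188.$$

The function $C+\tau^2$ is convex in $\tau$, and the maximizer of $C$ is within $0.03$ of $0.6$. Hence

$$C(s,0.6)\le c(\alpha)\le C(s,0.6)+0.03^2<0.02.$$

*Proof c):* We first extend the last two rows to all $\tau\in[0.57,0.6]$. The function $-n_s=-A_s-\tau\vartheta_s$ is convex in $\tau$ and vanishes at zero. It is positive at $0.57$, since $-A_s\ge0.0207>0.57(4/135)$. It is therefore positive and increasing on our interval.

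It follows that $2(1+sn)n_s$ is concave in $\tau$, as is $-2\zeta n$. Since $n\le0.4$, $n_\tau\le0.96$, and $n_{\tau\tau}\le1$,

$$\Phi_{\tau\tau}\le(n^2)_{\tau\tau}<2.7.$$

Linear interpolation loses at most $2.7(0.03)^2/8<0.0004$. Thus $-\Phi\le0.0314-0.022s$ throughout the interval.

By a), $c$ is a maximum of smooth functions over a fixed compact interval. It is locally Lipschitz, and almost everywhere $\alpha c'(\alpha)=-sC_s$ at the maximizer. Where $c'>0$, we have

$$\frac{dg_\alpha}{d\alpha}\ge\frac2\pi,\qquad\frac{g_\alpha}{\alpha}\le\frac2\pi(1+0.0315s).$$

Since $e^{2\mu}\ge1+0.165s\ge(1+0.0315s)(1+0.129s)$,

$$\frac{c'(\alpha)}{d\log g_\alpha/d\alpha}\le\frac2\pi\,\frac{s(0.0314-0.022s)}{1+0.129s}\le\frac2\pi(0.0103)<0.0066.$$

Where $c'\le0$, the inequality $c'\le a\,d\log g_\alpha/d\alpha$ holds because $g_\alpha$ is nondecreasing. Integration completes the proof. □
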